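# The additivity defect of the log-density in circular β-ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the log-density of the circular $\beta$-ensemble with $n$ particles splits when the circle is cut into arcs. Fix $\beta>0$, and suppose that the mutual distances of the cut points are all comparable to some $r\ge 1/n$. Up to an error bounded in $L^1$, the log-density is the sum of the log-densities of the arcs and of one Gaussian variable for each cut point. These variables are mutually independent, with mean $\frac18\log(nr)$ and variance $\pi^{-2}\log(nr)$. We deduce, up to bounded errors, the mutual information of complementary arcs and the entropy of the $\mathrm{Sine}_\beta$ process in a long interval.

## 1 Introduction

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, fix $\beta>0$ and put $\beta'=\beta/2$. The circular $\beta$-ensemble is the system of $n$ particles on $\mathbb T$ with density
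$$
\mathbf P_{n,\beta}(\theta_1,\dots,\theta_n)=\frac1{\mathcal Z_n(\beta)}\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^\beta .\tag{1.1}
$$

Evaluated at the particles themselves, $\log \mathbf P_{n,\beta}$ is a random variable. Bufetov, Mkrtchyan, Shcherbina and Soshnikov [BMSS] proved that it has the asymptotic equipartition property (AEP) and obeys a central limit theorem (CLT). Dal Borgo, Hovhannisyan and Rouault [DHR] added large deviations and mod-Gaussian convergence. In all these results the log-density behaves like a sum of $n$ independent local terms, although the interaction has infinite range.

We ask how close to additive it really is. The particles in an arc have their own log-density, obtained by integrating out the other particles. What remains when the log-densities of the parts are subtracted from that of the whole?

We show that this defect has its own AEP and CLT, with $\log n$ in place of $n$, and with constants that do not depend on $\beta$. For instance, the defect between two half-circles stays at bounded Wasserstein distance from
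$$
\mathcal N\Big(\frac14\log n,\ \frac2{\pi^2}\log n\Big).
$$
The mean of the defect is a mutual information. The coefficient $\frac14$ agrees with a prediction of Alcaraz and Rajabpour [AR] and Stéphan [S] for critical quantum chains.

No Selberg formula is available for the parts, and we never evaluate their densities. We show instead that noisy averages of the counting function, taken at all scales around the cut points, carry all the dependence between arcs up to a bounded amount. These averages are within bounded relative entropy of a Gaussian vector, for which the defect can be computed.

Section 2 recalls two Selberg formulas, and Section 3 introduces information densities. The results and their relation to earlier work are in Section 4, and the proofs are in Section 5. An appendix (Section 6) collects facts on special functions.

## 2 Selberg formulas

Write $\ell=\log\Gamma$, $\Psi=\ell'$, $\varphi(x)=\ell(1+\beta'x)$ and $\chi_n(z)=\prod_j(1-ze^{-i\theta_j})$. The integrals of Dyson and Morris (see [F, Chapter 4]) give
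$$
\mathcal Z_n(\beta)=(2\pi)^n e^{\varphi(n)-n\varphi(1)},\tag{2.1}
$$
$$
\log\mathbb E|\chi_n(1)|^{\beta m}=\sum_{j=0}^{n-1}\big(\varphi(j+2m)-2\varphi(j+m)+\varphi(j)\big)\qquad(m\ge0).\tag{2.2}
$$
Since $\mathbb E\log\mathbf P_{n,\beta}=(\beta\partial_\beta-1)\log\mathcal Z_n$, formulas (2.1) and (6.1) yield
$$
\mathbb E\log\mathbf P_{n,\beta}=n(s_\beta-\log2\pi)-\tfrac12\log n+O(1),\tag{2.3}
$$
where
$$
s_\beta=\beta'+\ell(1+\beta')-\beta'\Psi(1+\beta').
$$

## 3 Information densities

We denote relative entropy by $D(P\|P')$. We use its chain rule, its convexity and its monotonicity under measurable maps. From $x\log x\ge-1/e$ one also gets
$$
\mathbb E_P\Big|\log\frac{dP}{dP'}\Big|\le D(P\|P')+1.\tag{3.1}
$$

**Definition 3.1.** Let $X=(X_1,\dots,X_q)$ have a law that is absolutely continuous with respect to the product of its marginals. For $S\subset\{1,\dots,q\}$, the *information density* of $X_S=(X_i)_{i\in S}$ is
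$$
\iota(X_S)=\log\frac{dP_{X_S}}{d\bigotimes_{i\in S}P_{X_i}}(X_S).
$$
For two such families on one probability space, we write $X\approx Y$ if $\mathbb E|\iota(X_S)-\iota(Y_S)|$ is bounded for every $S$.

Throughout, "bounded", $O(1)$, $\asymp$, $c$ and $C$ refer to constants that depend only on $\beta$ and on the parameter $\Lambda$ of Definition 4.1, unless indicated otherwise.

Let $d_W$ be the $L^1$ Wasserstein distance. If the $V_k$ are independent and centered, with $\sigma^2=\sum\mathbb EV_k^2$, the $L^1$ Berry–Esseen theorem (see [G]) states that
$$
d_W\Big(\sum_kV_k,\ \mathcal N(0,\sigma^2)\Big)\le\sigma^{-2}\sum_k\mathbb E|V_k|^3.\tag{3.2}
$$

## 4 The log-density of a part of the ensemble

### 4.1 Notations and previous results

Let $U$ be a finite union of arcs and $x_U$ the configuration of particles in $U$. Let $P_U$ be the law of $x_U$, and $\Pi_U$ the Poisson process of intensity $n/2\pi$ on $U$. We set
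$$
\mathcal L_n(U)=\log\frac{dP_U}{d\Pi_U}(x_U).
$$
For the whole circle,
$$
\mathcal L_n(\mathbb T)=\log\mathbf P_{n,\beta}+n+\log n!-n\log(n/2\pi),\tag{4.1}
$$
which is the variable of [BMSS, DHR] up to a deterministic shift. If $A$ and $B$ have disjoint interiors, their *defect* is
$$
\iota_n(A;B)=\mathcal L_n(A\cup B)-\mathcal L_n(A)-\mathcal L_n(B).
$$
Its expectation $I_n(A;B)$ is the mutual information of $x_A$ and $x_B$.

For a critical periodic spin chain of length $N$ and central charge $\mathsf c$, Alcaraz and Rajabpour [AR] conjectured that a block of length $l$ and its complement have mutual information $\frac{\mathsf c}4\log(N\sin\frac{\pi l}N)$ plus a constant. They derived this formula for a harmonic chain. Stéphan [S] obtained it, up to $O(1)$, for the compact free boson by conformal field theory, together with the term $\frac18\log l$ in the entropy of a block. He also found numerically that the coefficient is different for the Ising chain. See [KRV] for recent field-theoretic work. Since (1.1) is the squared ground state of the Calogero–Sutherland model, the free boson prediction applies to it. We know of no earlier proof of this prediction for $\beta$-ensembles, and of no earlier result on the fluctuations of $\iota_n$.

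Rigorous results on dependence between distant regions of the $\mathrm{Sine}_\beta$ process include the decay of correlations studied by Dumaz and Malvy [DM] and the tail triviality proved by Assiotis and Suzuki [AS]. The entropy per unit length enters the variational principle of Leblé and Serfaty [LS]. Our concern is the next order.

### 4.2 Limiting results

**Definition 4.1.** Let $A_1,\dots,A_q$, with $q\ge2$, be a partition of $\mathbb T$ into arcs. Their endpoints are called *junctions*. The partition is *$(r,\Lambda)$-regular* if the distance between any two distinct junctions lies in $[r,\Lambda r]$.

In this case $q\le2\Lambda+1$. Every partition into two arcs is regular with $\Lambda=1$.

**Theorem 4.2 (Gaussian boundary terms).** *Let $\beta>0$ and $\Lambda\ge1$. Consider an $(r,\Lambda)$-regular partition with $\lambda:=\log(nr)\ge0$. The ensemble can be coupled with mutually independent standard Gaussian variables $\mathcal N_p$, one for each junction $p$, so that for every union $U$ of arcs of the partition*
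$$
\mathbb E\,\bigg|\mathcal L_n(U)-\sum_{A_i\subset U}\mathcal L_n(A_i)-\sum_{p\in\operatorname{int}U}\Big(\frac\lambda8+\frac{\sqrt\lambda}\pi\,\mathcal N_p\Big)\bigg|\le C(\beta,\Lambda).
$$

### 4.3 Consequences

Applying the theorem to $A$, $B$ and $A\cup B$ gives the following.

**Corollary 4.3 (AEP and CLT for the defect).** *In the setting of Theorem 4.2, let $A$ and $B$ be disjoint unions of arcs of the partition, with $\kappa$ common boundary points. Then*
$$
d_W\Big(\iota_n(A;B),\ \mathcal N\Big(\frac{\kappa\lambda}8,\frac{\kappa\lambda}{\pi^2}\Big)\Big)\le C,\qquad I_n(A;B)=\frac{\kappa\lambda}8+O(1).
$$
*In particular, $I_n(A;B)$ is bounded when $A$ and $B$ do not touch. If $A$ is an arc of length $a$ and $n\sin(a/2)\ge1$, then*
$$
I_n(A;A^c)=\tfrac14\log\big(n\sin\tfrac a2\big)+O(1).
$$

**Theorem 4.4 (Entropy of an arc).** *For fixed $\beta>0$, uniformly in $n$ and $a\in(0,2\pi)$ with $n\sin(a/2)\ge1$,*
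$$
\mathbb E\,\mathcal L_n([0,a])=s_\beta\frac{na}{2\pi}-\frac18\log\big(n\sin\tfrac a2\big)+O(1).
$$

The $\mathrm{Sine}_\beta$ process is the limit in law of $\{n\theta_j/2\pi\}$, with $\theta_j\in(-\pi,\pi]$; see [KS]. We define $\mathcal L$, $\iota$ and $I$ for it as above, relative to the Poisson process of intensity one.

**Theorem 4.5 (The $\mathrm{Sine}_\beta$ process).** *Fix $\beta>0$. Uniformly in $L\ge1$,*
$$
\mathbb E\,\mathcal L([0,L])=s_\beta L-\tfrac18\log L+O(1),
$$
$$
d_W\Big(\iota([-L,0];[0,L]),\ \mathcal N\Big(\frac{\log L}8,\frac{\log L}{\pi^2}\Big)\Big)\le C.
$$
*For $0<\varepsilon\le1$ and $L\ge1/\varepsilon$, we have $I([-L,0];[\varepsilon L,(1+\varepsilon)L])\le C(\beta,\varepsilon)$.*

**Remark 4.6.** We do not prove that the bounded terms converge, and our constants are not uniform in $\beta$. Ensembles with an external potential are not treated.

## 5 Proofs of the theorems of Section 4

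### 5.1 Preliminaries

We start with two criteria for $\approx$. The number $q$ of components is bounded.

**Lemma 5.1.** *Let $k$ be a random vector in $\mathbb Z^m$, with $m$ and $\mathbb E|k|$ bounded. Suppose that $X$ has information densities and that, for every $i$, each of $X_i$ and $X_i'$ is a function of the other and of $k$. Then $X\approx X'$.*

*Proof.* The information densities of $X_S$ and $X'_S$ computed conditionally on $k$ coincide. By Bayes' formula,
$$
\iota(X_S\mid k)-\iota(X_S)=\log P(k\mid X_S)-\sum_{i\in S}\log P(k\mid X_i)+(|S|-1)\log P(k),
$$
and likewise for $X'$. Each logarithm has $L^1$ norm at most the entropy of $k$, which is bounded. ∎

The next lemma is an approximate form of a principle behind the classical area law [WVHC]: the parts of a Gibbs measure communicate only through the statistics that appear in their interaction.

Let $Y_i$ be a function of $X_i$. We call $R(X)$ *tame* if
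$$
|R|\le M_0(Y)+\sum_iM_i(X_i),
$$
where the $M$'s are finite nonnegative functions with bounded expectations.

**Lemma 5.2.** *Suppose that the law of $X$ is $F(Y)e^{R}\bigotimes_i\nu_i$, where the $\nu_i$ are $\sigma$-finite and $R$ is tame on $\{F>0\}$. Then $X\approx Y$.*

*Proof.* Absorb $e^{-M_0}$ into $F$ and $e^{-M_i}$ into $\nu_i$. We may then assume that $R\ge0$ and $\mathbb ER\le C$.

Let $\pi_i(\cdot\mid y)$ be the conditional law of $X_i$ given $Y_i=y$ under $\nu_i$. It is well defined for almost every value of $Y_i$, because $F\bigotimes\nu_i$ has finite mass. Let $P'$ be the law obtained by sampling $Y$, and then sampling the $X_i$ independently from $\pi_i(\cdot\mid Y_i)$. With $P$ the law of $X$,
$$
\frac{dP}{dP'}=\frac{e^R}{\mathbb E_{P'}[e^R\mid Y]}\le e^R,
$$
so $D(P\|P')\le C$. For the marginals we have
$$
\iota(X_S)-\iota(Y_S)=\log\frac{dP_S}{dP'_S}-\sum_{i\in S}\log\frac{dP_i}{dP'_i}.
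$$
Monotonicity of relative entropy and (3.1) finish the proof. ∎

### 5.2 The height function

A *height function* is a function $h$ on $\mathbb T$ that jumps by $1$ at each particle, has slope $-n/2\pi$ elsewhere, and satisfies $h(\theta)+n\theta/2\pi\in\mathbb Z$. It is unique up to an additive integer. It differs by a constant from
$$
h^\circ(\theta)=-\frac1\pi\operatorname{Im}\log\chi_n(e^{i\theta})=\sum_j\mathsf S(\theta-\theta_j),\qquad \mathsf S(\theta)=\frac12-\frac\theta{2\pi}\ \text{ on }(0,2\pi).
$$

For an arc $J$, we write $\langle f\rangle_J$ for the average of $f$ against a probability density on $J$ whose total variation, after extension by zero, is at most $C/|J|$. Put $\tau^2=1/(\pi^2\beta)$, and let $u$ be the centered Gaussian field on $\mathbb T$ with covariance $-\tau^2\log|e^{i\theta}-e^{i\theta'}|$.

The coupling below is that of Chhaibi and Najnudel [CN]. We need an error estimate valid at all scales.

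**Proposition 5.3.** *One can couple the ensemble with $u$, and with a uniform variable $\zeta\in[0,1)$ independent of $u$, so that $h^\circ+\zeta$ is a height function and, for every arc $J$,*
$$
\mathbb E\langle h^\circ-u\rangle_J^2\le C\log\Big(1+\frac1{n|J|}\Big).\tag{5.1}
$$

*Proof.* Let $(\alpha_j)_{j\ge0}$ be independent and rotation invariant, with $|\alpha_j|^2\sim\mathrm{Beta}(1,\beta'(j+1))$. Let $\eta$ be independent of them and uniform on the unit circle. Define
$$
Q_0(z)=z,\qquad Q_{j+1}=z\,\frac{Q_j-\bar\alpha_j}{1-\alpha_jQ_j}.
$$
By [KN, Theorem 1 and Proposition B.2], recalled in [CN, Section 1.2], we may take
$$
\chi_n=(1-\eta Q_{n-1})\prod_{j\le n-2}(1-\alpha_jQ_j).
$$
This polynomial has leading coefficient $-\eta$. Hence $h^\circ+\zeta$ is a height function when $e^{2\pi i\zeta}=-\eta$.

Fix $|z|^2=\varrho<1$ and put $x_j=\mathbb E|Q_j(z)|^2\le1$. We have
$$
1-\Big|\frac{Q-\bar\alpha}{1-\alpha Q}\Big|^2=\frac{(1-|Q|^2)(1-|\alpha|^2)}{|1-\alpha Q|^2},
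$$
and the average of $|1-\alpha Q|^{-2}$ over $\arg\alpha$ is at least $1$. Therefore $x_{j+1}\le\varrho\,(x_j+C/(j+1))$. Iterating from $\lfloor j/2\rfloor$ to $j$ gives
$$
x_j\le \frac C{(j+1)(1-\varrho)}.
$$

The variables $\log(1-\alpha_jQ_j(z))$ are martingale differences, with second moments at most $Cx_j/(j+1)$. Their series converges in $L^2$ to a limit $G(z)$, which is independent of $\eta$, and
$$
\mathbb E|\log\chi_n(z)-G(z)|^2\le\frac C{n(1-\varrho)}.
$$
Let $\epsilon_k$ be the $k$-th Taylor coefficient of $\log\chi_n-G$. Averaging over the circle $\varrho=1-1/(2m)$, we obtain
$$
\sum_{k\le m}\mathbb E|\epsilon_k|^2\le Cm/n\qquad(m\ge1).\tag{5.2}
$$

In particular, the coefficients of $G$ are the limits of $-k^{-1}\sum_je^{-ik\theta_j}$. By the CLT for traces [JM], they are independent complex Gaussians with variances $2/(\beta k)$. So we may take $u=-\pi^{-1}\operatorname{Im}G(e^{i\theta})$.

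The substitution $\alpha_j\mapsto e^{i(j+1)\phi}\alpha_j$, $\eta\mapsto e^{in\phi}\eta$ preserves the law and multiplies $\epsilon_k$ by $e^{ik\phi}$. Hence the $\epsilon_k$ are orthogonal. The averaging density on $J$ has Fourier coefficients at most $\min(1,C/(k|J|))$. Summing (5.2) dyadically gives $\mathbb E\langle h^\circ-u\rangle_J^2\le C/(n|J|)$, which is (5.1) for $n|J|\ge1$.

For two arcs, put
$$
\varrho(J,J')=|J|+|J'|+\operatorname{dist}(J,J')+1/n.
$$
The covariance of $u$ shows that $f=u$ satisfies
$$
\mathbb E\big(\langle f\rangle_J-\langle f\rangle_{J'}\big)^2\le C\Big(1+\log\frac{\varrho(J,J')}{\min(|J|,|J'|)}\Big).\tag{5.3}
$$
If $n|J|<1$, let $J_-$ and $J_+$ be the arcs of length $1/n$ adjacent to $J$ on the left and on the right. Since $h^\circ(\theta)+n\theta/2\pi$ is nondecreasing,
$$
\langle h^\circ\rangle_{J_-}-1\le\langle h^\circ\rangle_J\le\langle h^\circ\rangle_{J_+}+1.
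$$
The case already proved and (5.3) now give (5.1). ∎

It follows that (5.3) also holds for $f=h$. The last comparison applies to point values as well, and shows that
$$
\mathbb E(h(\theta)-\langle h\rangle_J)^2\le C\qquad\text{if }|J|\asymp1/n\text{ and }\operatorname{dist}(\theta,J)\le C/n.\tag{5.4}
$$
Moreover,
$$
\mathbb E(h(\theta+t)-h(\theta))^2\le C\log(1+nt)\qquad(0<t\le\pi).\tag{5.5}
$$
For $nt\ge1$ this is the variance bound of Najnudel and Virág [NV], and it follows from (5.3) and (5.4). For $nt<1$, let $N_t$ count the particles in $[0,t]$. By rotation invariance,
$$
\frac{\mathbb EN_t^2}t=\frac1{2\pi}\,\mathbb E\sum_{j,k}\Big(1-\frac{\operatorname{dist}(\theta_j,\theta_k)}t\Big)_+ .
$$
The right side increases with $t$, so $\mathbb EN_t^2\le nt\,\mathbb EN_{1/n}^2\le Cnt$.

We next express the interaction between arcs through $h$. Put $K_0(\theta)=1/(4\sin^2(\theta/2))$.

**Lemma 5.4.** *There are finite functions $F_i$ such that, for almost every configuration,*
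$$
\beta\sum_{j<k}\log|e^{i\theta_j}-e^{i\theta_k}|=\sum_iF_i(x_{A_i})-\beta'\sum_{i<i'}\iint_{A_i\times A_{i'}}(h(\theta)-h(\theta'))^2K_0(\theta-\theta')\,d\theta\,d\theta'.
$$

*Proof.* Let $\mathcal B_\varepsilon$ be the bilinear form associated with
$$
f\mapsto\iint_{\operatorname{dist}(\theta,\theta')>\varepsilon}(f(\theta)-f(\theta'))^2K_0(\theta-\theta')\,d\theta\,d\theta'.
$$
Its Fourier multiplier increases to $4\pi^2|m|$ as $\varepsilon\downarrow0$, and $\widehat{\mathsf S}(m)=1/(2\pi im)$. Write $\mathsf S_x=\mathsf S(\cdot-x)$. For $x\ne y$, the integral defining $\mathcal B_0(\mathsf S_x,\mathsf S_y)$ converges absolutely, and for almost every $x-y$ it equals
$$
\sum_{m\ne0}\frac{e^{im(x-y)}}{|m|}=-2\log|e^{ix}-e^{iy}|.
$$
The number $b_\varepsilon=\mathcal B_\varepsilon(\mathsf S_x,\mathsf S_x)$ does not depend on $x$. Consequently
$$
\mathcal B_\varepsilon(h,h)-nb_\varepsilon\longrightarrow-4\sum_{j<k}\log|e^{i\theta_j}-e^{i\theta_k}|.
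$$
Split the integral over the sets $A_i\times A_{i'}$, and suppose that no particle lies at a junction. The terms with $i\ne i'$ converge. The term with $i=i'$ depends only on $x_{A_i}$, and it converges after subtracting $b_\varepsilon$ once for each particle in $A_i$. ∎

### 5.3 The Gaussian model at a junction

Put $T=2+\lfloor\lambda\rfloor$, so that $re^{-T}\asymp1/n$. For a junction $p$, let $D_p=(p-r/4,p+r/4)$. On $D_p$ we use the coordinates
$$
t=\frac{\tan((\theta-p)/2)}{\tan(r/8)}=\sigma e^{-s},\qquad \sigma=\pm,\quad s>0.
$$
A function $f$ on $D_p$ becomes a pair $(f_+(s),f_-(s))$. On opposite sides of $p$,
$$
K_0(\theta-\theta')\,d\theta\,d\theta'=K(s-s')\,ds\,ds',\qquad K(x)=\frac1{4\cosh^2(x/2)}.
$$

An interval $I$ of length at most $1$, located at $s$, corresponds to an arc of length $\asymp re^{-s}|I|$. The $ds$-average $\langle\cdot\rangle_I$ is an average of the kind allowed in Section 5.2. So (5.3) implies that, for such intervals $I,I'\subset[0,T]$ and all signs $\sigma,\sigma'$, both $f=h$ and $f=u$ satisfy
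$$
\mathbb E\big(\langle f_\sigma\rangle_I-\langle f_{\sigma'}\rangle_{I'}\big)^2\le C\Big(1+\operatorname{dist}(I,I')+\log\frac1{|I||I'|}\Big).\tag{5.6}
$$

The field $u$ is the boundary trace of a free boundary Gaussian free field in the disc. We use the Markov property of that field (see [BP]) in the disjoint regions cut off by the hyperbolic geodesics joining the ends of the arcs $D_p$. After enlarging the probability space by randomness independent of $(\alpha,\eta)$, it gives
$$
u=\sum_pu_p+v.
$$
The centered Gaussian fields $u_p$ are independent, and $v$ modulo constants is independent of them. The field $u_p$ is supported on $D_p$ and has covariance
$$
\tau^2\log\Big|\frac{1-tt'}{t-t'}\Big|.
$$
Subtracting covariances shows that $v$ is analytic in $D_p$, with
$$
\mathbb E(v_\sigma(s)-v(p))^2=-\tau^2\log(1-e^{-2s}).\tag{5.7}
$$

For $s<s'$, expansion of the logarithms writes the covariance of $u_p$ as
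$$
\tau^2\sum_{m\in\mathbb Z}(\sigma\sigma')^mg_m^\infty(s,s'),\qquad g_m^\infty(s,s')=\frac{\sinh(ms)}m\,e^{-|m|s'},\quad g_0^\infty(s,s')=s.
$$
Here $g_m^\infty$ is the Dirichlet Green function of $-\partial_s^2+m^2$ on the half-line. Let $g_m^T$ be the Green function on $[0,T]$ with a Dirichlet condition at $0$ and a Neumann condition at $T$. Then $g_0^T=g_0^\infty$, and for $m\ne0$
$$
g_m^T(s,s')-g_m^\infty(s,s')=\frac{e^{-|m|T}\sinh(ms)\sinh(ms')}{|m|\cosh mT}.
$$
This is a positive semidefinite kernel. We can therefore add to $u_p$ an independent Gaussian field $u_p'$, with
$$
\mathbb E\,u'_{p,\sigma}(s)^2\le-\tau^2\log(1-e^{-2(T-s)}),\tag{5.8}
$$
so that $w_p=u_p+u_p'$ has covariance $\tau^2\sum_m(\sigma\sigma')^mg_m^T$ on $[0,T]$. The fields $w_p$ are independent. They satisfy (5.6), by (5.8) and because the variance of an increment of $u_p$ is at most that of $u$.

We now drop the index $p$ and diagonalize. Put
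$$
t_k=\frac{\pi(k+\frac12)}T,\qquad e_k(s)=\sqrt{2/T}\,\sin(t_ks),\qquad w_\sigma=\sum_{k\ge0}a_{k,\sigma}e_k.
$$
By (6.2), the pairs $(a_{k,+},a_{k,-})$ are independent, with
$$
\operatorname{Var}a_{k,\pm}=\frac{\coth\pi t_k}{\pi\beta t_k},\qquad\operatorname{Corr}(a_{k,+},a_{k,-})=\rho_k:=\frac1{\cosh\pi t_k}.
$$
Since $\sum\rho_k<\infty$, we may compute the information density mode by mode. This gives
$$
\iota(w_+,w_-)=\sum_{k\ge0}\Big(-\log\tanh\pi t_k+\frac{\rho_k}2(Z_k^2-Z_k'^2)\Big),
$$
where $Z_k$ and $Z_k'$, the normalized sum and difference of $a_{k,+}$ and $a_{k,-}$, are independent standard Gaussians.

By (6.4), this variable has mean $T/8+O(1)$ and variance $T/\pi^2+O(1)$. Apply (3.2), using $\rho_k\le1$, and take the quantile coupling. We obtain a standard Gaussian variable $\mathcal N_p$, which is a function of $w_p$, such that
$$
\mathbb E\Big|\iota(w_{p,+},w_{p,-})-\frac\lambda8-\frac{\sqrt\lambda}\pi\mathcal N_p\Big|\le C.\tag{5.9}
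$$

We also need the Gibbs form of $w$. Invert the $2\times2$ covariance matrices and use (6.3). The law of $(w_+,w_-)$ has, with respect to a product measure, a density proportional to
$$
\exp\Big(\beta\sum_k\widehat K(t_k)a_{k,+}a_{k,-}\Big)=\exp\Big(\beta\iint w_+(s)K_T(s,s')w_-(s')\,ds\,ds'\Big),\tag{5.10}
$$
where, by Poisson summation,
$$
K_T(s,s')=\sum_{m\in\mathbb Z}(-1)^m\big(K(s-s'+2mT)-K(s+s'+2mT)\big).
$$
On $[0,T]^2$, both $\mathcal K=K_T$ and $\mathcal K(s,s')=K(s-s')$ satisfy
$$
|\mathcal K|+|\partial_s\mathcal K|+|\partial_{s'}\mathcal K|+|\partial_s\partial_{s'}\mathcal K|\le Ce^{-|s-s'|}.\tag{5.11}
$$

### 5.4 Noisy block averages

For $0\le j<T$, put $d=\min(j,T-1-j)$ and divide $[j,j+1]$ into $\lceil e^{d/10}\rceil$ equal *blocks*. A block $b$ has a midpoint $s_b$, a depth $d_b=d$ and a length $\delta_b\asymp e^{-d_b/10}$. Uniformly in $T$,
$$
\sum_b\delta_b^2(1+d_b)\le C.\tag{5.12}
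$$
Given a pair $(f_+,f_-)$, we observe
$$
Y_{b,\sigma}=\langle f_\sigma\rangle_b+\delta_b\xi_{b,\sigma},
$$
where the $\xi_{b,\sigma}$ are standard Gaussians, independent of each other and of everything else.

**Lemma 5.5.** *Let $f_\pm$ be random functions or distributions on $[0,T]$ with continuous primitives, satisfying (5.6). Let $\mathcal K$ satisfy (5.11). Then*
$$
\iint f_+(s)\mathcal K(s,s')f_-(s')\,ds\,ds'=\Phi_+(f_+)+\Phi_-(f_-)+\Phi(Y)+R,
$$
*where $R$ is tame for the pair $X_\sigma=(f_\sigma,\xi_{\cdot,\sigma})$, $\sigma=\pm$.*

*Proof.* On a product of blocks $b\times b'$, write $f_+=m+g$ and $f_-=m'+g'$, where $m$ and $m'$ are the block averages. Then
$$
f_+f_-=\Big(\frac{m^2}2+mg\Big)+\Big(\frac{m'^2}2+m'g'\Big)-\frac{(m-m')^2}2-(m-m')(g-g')+gg'.
$$
The first two terms, integrated against $\mathcal K$, contribute to $\Phi_\pm$. Put $\Delta_{bb'}=Y_{b,+}-Y_{b',-}$ and
$$
\Phi(Y)=-\frac12\sum_{b,b'}\Delta_{bb'}^2\iint_{b\times b'}\mathcal K.
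$$

Let $\mathsf G$ be the primitive of $g$ that vanishes at both ends of $b$, and put
$$
\gamma_{b,+}=|\xi_{b,+}|+\delta_b^{-2}\int_b|\mathsf G|.
$$
Define $\gamma_{b',-}$ in the same way. Integrate by parts in the terms containing $g$ or $g'$, and use $m-m'=\Delta_{bb'}-\delta_b\xi_{b,+}+\delta_{b'}\xi_{b',-}$. We obtain
$$
|R|\le C\sum_{b,b'}\delta_b\delta_{b'}(\delta_b+\delta_{b'})\,e^{-|s_b-s_{b'}|}\big(\Delta_{bb'}^2+\gamma_{b,+}^2+\gamma_{b',-}^2\big).
$$
This bound has the form $M_0(Y)+M_+(X_+)+M_-(X_-)$.

If $I$ is the part of $b$ to the left of $s$, then $\mathsf G(s)=|I|(\langle f_+\rangle_I-m)$. Hence (5.6) gives
$$
\mathbb E\gamma_{b,\sigma}^2\le C(1+d_b),\qquad \mathbb E\Delta_{bb'}^2\le C(1+d_b+d_{b'}+|s_b-s_{b'}|).
$$
Since $|d_b-d_{b'}|\le|s_b-s_{b'}|+1$, the bound on $|R|$ has bounded expectation by (5.12). ∎

### 5.5 Proof of Theorem 4.2

Let $J_p$ be the arc $\{\sigma=+,\ 0\le s\le1\}$ of $D_p$. Fix a junction $p_1$, and choose the height function $h$ for which $\langle h\rangle_{J_{p_1}}\in[0,1)$. By (5.3) and regularity, all the averages $\langle h\rangle_{J_p}$ are bounded in $L^2$.

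At each junction we form the noisy block averages of $h$. Let $Y_i$ collect those belonging to $A_i$. Let $Y^G_i$ be the same vector with $h$ replaced by the fields $w_p$, and with the same noise. Put $x=(x_{A_i})_i$. We shall prove that $x\approx Y^G$.

**Step 1: from particles to block averages.** Let $X_i$ consist of $h|_{A_i}$ and of the noise variables belonging to $A_i$. The configuration $x_{A_i}$ determines $h|_{A_i}$ up to an integer, and this integer is fixed by $\lfloor\langle h\rangle_{J_p}\rfloor$ for $J_p\subset A_i$. Adding independent noise does not change information densities. So $x\approx X$ by Lemma 5.1.

Let $z_i$ be the pair of endpoint values of $h|_{A_i}$. We claim that
$$
X\approx(Y_i,z_i)_i.\tag{5.13}
$$

As reference measure for $X_i$, take the product of Lebesgue measure on finite configurations, counting measure for the integer, and the law of the noise. The density of $X$ is then proportional to (1.1) times two indicators.

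- The first requires that the endpoint values agree at every junction. It is a function of $(z_i)_i$, and it forces the total number of particles to be $n$.
- The second requires that $\langle h\rangle_{J_{p_1}}\in[0,1)$. It depends on a single $X_i$.

By Lemmas 5.2 and 5.4, it suffices to write the double integrals of Lemma 5.4 as a sum of functions of single $X_i$, a function of $Y$, and a tame term. We split the domain into three parts.

*(a) The square $[0,T]^2$ at a junction.* The terms $h_+^2$ and $h_-^2$ each depend on one side only. Lemma 5.5 applies to the product $h_+h_-$.

*(b) The rest of $[0,\infty)^2$ at a junction $p$.* We have $K(x)\le e^{-|x|}$ and $\int K=1$, so this part is at most
$$
2\sum_{\sigma=\pm}\int_0^\infty(h_\sigma(s)-h(p))^2e^{-(T-s)_+}\,ds.
$$
Each summand depends on one side only. By (5.5), its expectation is at most
$$
C\int_0^\infty\log(1+e^{T-s})\,e^{-(T-s)_+}\,ds\le C.
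$$

*(c) The remaining region.* Divide the complement of $\bigcup D_p$ dyadically into arcs whose lengths are comparable to their distances from the set of junctions. Together with the halves of the $D_p$, these pieces partition $\mathbb T$. Their lengths are at least $cr$, and there are boundedly many pieces in each dyadic range of lengths.

We must treat the products $J\times J'$ of pieces lying in different arcs $A_i$, other than the two halves of one $D_p$. Put $l=\max(|J|,|J'|)$. Then $\operatorname{dist}(J,J')\ge cl$. Also $\min(|J|,|J'|)\le\Lambda r$, since at most one of the $A_i$ is longer than $\Lambda r$.

The squares of $h$ again depend on one side only. For the product, let $m_J$ be the uniform average of $h$ on $J$, and let $\mathsf G_J$ be the primitive of $h-m_J$ that vanishes at the ends of $J$. Put
$$
N_J=|m_J|+|J|^{-2}\int_J|\mathsf G_J|.
$$
Integration by parts gives
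$$
\Big|\iint_{J\times J'}h(\theta)h(\theta')K_0(\theta-\theta')\,d\theta\,d\theta'\Big|\le C\frac{|J||J'|}{l^2}N_JN_{J'}\le C\frac rl\,(N_J^2+N_{J'}^2).
$$
By (5.3), $\mathbb EN_J^2\le C\log(2+|J|/r)$. The sum of the expectations is therefore at most $C\sum_{j\ge0}2^{-j}(1+j)$, and this part is tame. This proves (5.13).

**Step 2: removing the integers.** Let $\zeta'$ be the fractional part of $\zeta+v(p_1)$. It is uniform and independent of all the Gaussian fields. Hence the vector of the variables
$$
c_p=v(p)-v(p_1)+\zeta'
$$
is independent of $(w_p)_p$. Moreover,
$$
v(p)=\langle u\rangle_{J_p}-\langle u_p\rangle_{J_p}-\langle v-v(p)\rangle_{J_p},
$$
so (5.3) and (5.7) give $\mathbb Ec_p^2\le C$.

Since $h^\circ+\zeta$ is a height function, there is a random integer $k_0$ such that, at every junction and for $s\le T$,
$$
h-k_0=w_p+c_p+\big[(h^\circ-u)-u_p'+(v-v(p))\big].\tag{5.14}
$$
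Averaging over $J_{p_1}$ shows that $\mathbb Ek_0^2\le C$.

Let $Y'$ be obtained by subtracting $k_0$ from every coordinate of $Y$. Let $b_*=[T-1,T]$ be the last block. By (5.4), the integers $\lfloor h(p)-Y_{p,b_*,\sigma}\rfloor$ are bounded in $L^2$. Since $h(p)$ lies in a known coset of $\mathbb Z$, these integers and $Y_i$ determine $z_i$. Applying Lemma 5.1 to these integers and $k_0$, we get
$$
(Y_i,z_i)_i\approx Y'.
$$

**Step 3: comparison with the Gaussian vector.** Let $\phi_p$ be the vector of block averages of $\min(s,1)$ on both sides of $p$, with zero coordinates at the other junctions. By (5.14),
$$
Y'=Y^G+\sum_pc_p\phi_p+\mathbf e,
$$
where $\mathbf e$ is independent of the noise. For each coordinate belonging to a block $b$,
$$
\mathbb E\,\mathbf e_b^2\le C\delta_b^9.\tag{5.15}
$$
Indeed, the arc $J$ corresponding to $b$ satisfies $n|J|\ge ce^{d_b}\delta_b\ge c\delta_b^{-9}$, so (5.1) handles $h^\circ-u$. By (5.7) and (5.8), the other two terms in the bracket of (5.14) contribute $O(e^{-2d_b})$. Finally, $c_p(1-\min(s,1))$ affects only the first block, which has length $1$.

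The following comparison of entropies through a coupling and Gaussian smoothing is in the spirit of [PW]. Write $Y^G=\mathbf m+\delta\xi$, where $\mathbf m$ is the vector of block averages of the $w_p$. The mode $m=0$ of $w_p$ is $\tau B_p$, where $B_p$ is a Brownian motion common to both sides. Therefore
$$
\mathbf m=\tau\sum_pB_p(1)\phi_p+\mathbf m',
$$
with $\mathbf m'$ independent of the variables $B_p(1)$.

Put $\widetilde{\mathbf m}=\mathbf m+\sum_pc_p\phi_p$, and recall that $(c_p)_p$ is independent of the fields $w_p$. The chain rule and convexity give
$$
D(P_{Y'}\|P_{Y^G})\le D(P_{\widetilde{\mathbf m},Y'}\|P_{\mathbf m,Y^G})\le\sum_p\frac{\mathbb Ec_p^2}{2\tau^2}+\sum_{p,b,\sigma}\frac{\mathbb E\,\mathbf e_{p,b,\sigma}^2}{2\delta_b^2}\le C.\tag{5.16}
$$

Fix $S$. Let $f_S'$ and $f_S^G$ be the Lebesgue densities of $Y'_S$ and $Y^G_S$. By (3.1) and (5.16),
$$
\mathbb E|\log f'_S(Y'_S)-\log f^G_S(Y'_S)|\le C.
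$$
Let $\Sigma$ be the covariance matrix of $Y_S^G$, and put $(y,y')_*=y^\top\Sigma^{-1}y'$. We have $\Sigma\ge\tau^2\phi_p\phi_p^\top$ and $\Sigma\ge\operatorname{diag}(\delta_b^2)$, with all vectors restricted to $S$. Thus $\|\phi_p\|_*\le1/\tau$, and a coordinate vector of the block $b$ has norm at most $1/\delta_b$.

By (5.12) and (5.15), the difference $H=Y'_S-Y^G_S$ can therefore be written as $\sum_jH_jy_j$, with deterministic vectors $y_j$ and
$$
\sum_j\|H_j\|_{L^2}\|y_j\|_*\le C.
$$
Since $(y_j,Y^G_S)_*$ has $L^2$ norm $\|y_j\|_*$, the Cauchy–Schwarz inequality gives
$$
\mathbb E|\log f^G_S(Y'_S)-\log f^G_S(Y^G_S)|\le\mathbb E|(H,Y_S^G)_*|+\tfrac12\mathbb E\|H\|_*^2\le C.
$$
Using these two estimates for $S$ and for its singletons, we conclude that $Y'\approx Y^G$.

**Step 4: conclusion.** Let $U=\bigcup_{i\in S}A_i$. The Gaussian vectors at different junctions are independent, so
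$$
\iota(Y^G_S)=\sum_{p\in\operatorname{int}U}\iota(Y^G_{p,+},Y^G_{p,-}).
$$
By (5.10) and Lemmas 5.5 and 5.2,
$$
(Y^G_{p,+},Y^G_{p,-})\approx(w_{p,+},w_{p,-}).
$$
On the other hand, $\iota(x_S)=\mathcal L_n(U)-\sum_{i\in S}\mathcal L_n(A_i)$. The theorem follows from $x\approx Y^G$ and (5.9). The variables $\mathcal N_p$ are independent because the fields $w_p$ are. ∎

### 5.6 Entropy of an arc: proof of Theorem 4.4

Put
$$
E(a)=s_\beta\frac{na}{2\pi}-\mathbb E\mathcal L_n([0,a]).
$$
By (2.3), (4.1) and Stirling's formula, $E(2\pi)=O(1)$. The function $a\mapsto\mathbb E\mathcal L_n([0,a])$ is nondecreasing. It is midpoint convex, by rotation invariance and the nonnegativity of conditional mutual information. Hence $E$ is concave.

Corollary 4.3, applied to two complementary arcs and to two adjacent arcs of equal length, gives for $a\ge1/n$
$$
E(a)+E(2\pi-a)=\tfrac14\log(na)+O(1)\qquad(a\le\pi),\tag{5.17}
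$$
$$
2E(a)-E(2a)=\tfrac18\log(na)+O(1)\qquad(a\le\pi/2).\tag{5.18}
$$
These relations show that $E=\frac18\log n+O(1)$ at $\pi$, then at $\pi/2$, then at $3\pi/2$. By concavity, the same holds throughout $[\pi/2,3\pi/2]$.

Put $\widetilde E(a)=E(a)-\frac18\log(na)$. By (5.18), $|\widetilde E(a)|\le\frac12|\widetilde E(2a)|+C$. Iteration shows that $\widetilde E$ is bounded on $[1/n,\pi]$. Formula (5.17) covers $a>\pi$. ∎

### 5.7 The $\mathrm{Sine}_\beta$ process: proof of Theorem 4.5

Fix a window of length $L\ge1$, and take $n>L$. Let $f_n$ be the density of the rescaled ensemble in this window, relative to the Poisson process $\Pi$ of intensity one. We first show that $\sup_n\|f_n\|_\infty<\infty$.

On configurations of $m$ points, $f_n\le e^L\mathsf r_m$, where $\mathsf r_m$ is the rescaled $m$-point correlation function and $\mathsf r_0=1$. For $1\le m\le n$, formula (2.1), Hölder's inequality and rotation invariance give
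$$
\mathsf r_m\le e^{m\varphi(1)+\varphi(n-m)-\varphi(n)}\Big(\frac{2\pi L}n\Big)^{\beta'm(m-1)}\mathbb E|\chi_{n-m}(1)|^{\beta m}.
$$
The function $\varphi$ is convex and vanishes at $0$, so
$$
\varphi(n-m)-\varphi(n)\le-\frac mn\varphi(n)\le-\beta'm\log n+Cm.
$$
Also $\varphi''(x)\le\beta'/x$, so (2.2) gives
$$
\log\mathbb E|\chi_{n-m}(1)|^{\beta m}\le\beta'\iint_{[0,m]^2}\Big(\frac1{x+y}+\log\frac{2n}{x+y}\Big)dx\,dy\le\beta'm^2\log\frac nm+Cm^2.
$$
The powers of $n$ cancel, leaving $\mathsf r_m\le(CL/m)^{\beta'm^2}$. This is bounded in $m$ and $n$.

Next, order the particles starting from the left end of the window. The configurations with exactly $m$ particles in the window form a convex set, on which (1.1) is log-concave. By Prékopa's theorem, $f_n$ is log-concave on each simplex of $m$ ordered points.

Log-concave probability densities that converge weakly to a density converge almost everywhere [CS, Proposition 2]. We apply this, after normalization, on each simplex whose limiting mass is positive. On the other simplices, $f_n\to0$ in $L^1$. Together with the uniform bound, this shows that $f_n$ converges boundedly and in $L^1(\Pi)$ to the density of $\mathrm{Sine}_\beta$ in the window.

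The same then holds for the marginal densities on finite unions of subintervals. Consequently the corresponding log-densities converge jointly in law, and their expectations converge.

It remains to let $n\to\infty$ in Theorem 4.4 and Corollary 4.3, for arcs of length $2\pi L/n$. For adjacent intervals we use a partition with three junctions and $\Lambda=2$, together with the lower semicontinuity of $d_W$. For separated intervals we use four junctions and $\Lambda=3/\varepsilon$. ∎

## 6 Appendix: some properties of the Gamma and hyperbolic functions

For $x$ bounded away from $0$, Stirling's formula gives
$$
\ell(1+x)=(x+\tfrac12)\log x-x+O(1),\qquad x\Psi(1+x)=x\log x+O(1).\tag{6.1}
$$
For every $x>0$, we have $\Psi'(1+x)=\sum_{j\ge1}(x+j)^{-2}\le1/x$.

We used the classical identities
$$
\sum_{m\in\mathbb Z}\frac1{t^2+m^2}=\frac{\pi\coth\pi t}t,\qquad\sum_{m\in\mathbb Z}\frac{(-1)^m}{t^2+m^2}=\frac\pi{t\sinh\pi t},\tag{6.2}
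$$
$$
\widehat K(t)=\int_{\mathbb R}\frac{e^{itx}}{4\cosh^2(x/2)}\,dx=\frac{\pi t}{\sinh\pi t}.\tag{6.3}
$$

Finally, for $T\ge1$ and $t_k=\pi(k+\frac12)/T$,
$$
-\sum_{k\ge0}\log\tanh\pi t_k=\frac T8+O(1),\qquad\sum_{k\ge0}\frac1{\cosh^2\pi t_k}=\frac T{\pi^2}+O(1).\tag{6.4}
$$
The second sum is a Riemann sum of a bounded monotone function. For the first, the expansion $-\log\tanh\pi t=2\sum_{m\text{ odd}}e^{-2\pi mt}/m$ turns it into
$$
\sum_{m\text{ odd}}\frac1{m\sinh(\pi^2m/T)}.
$$
Now use $0\le1/x-1/\sinh x\le\min(x,1/x)$ and $\sum_{m\text{ odd}}m^{-2}=\pi^2/8$.
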